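# A Nearly Optimal Algorithm for Generalized Hessians of the Moreau-Yosida Regularization of Partly Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton methods for the Moreau-Yosida regularization of a convex function on $\Re^n$ need an approximate generalized Hessian. When only function values and subgradients are available, finite differences produce one at the price of $n+1$ proximal points, or about $n^2$ oracle calls. For functions that are partly smooth at the proximal point, we give a randomized algorithm that attains error $\varepsilon$ in operator norm with about $n\min\{\varepsilon^{-2},n\}$ calls. This count omits factors logarithmic in $n$, $1/\varepsilon$ and two given bounds, one on the conditioning and one on the scale of the local structure. We prove that no randomized algorithm can improve on it beyond these factors. We also prove that deterministic algorithms need at least a constant times $n^2/\log n$ calls, even for $\varepsilon=1/10$.

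## 1 Introduction

Suppose that a convex function $f:\Re^n\to\Re$ is given by an oracle which, at a point $z$, returns $f(z)$ and one subgradient $s(z)$. The Moreau-Yosida regularization of $f$ is

$$F(x)=\min_{z\in\Re^n}\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\}. \tag{1}$$

Replacing $f$ by $\lambda f$ only multiplies the regularization by $\lambda$ if its parameter is changed to 1, so we take $\lambda=1$. If $p(x)$ is the minimizer in (1), then $F$ has the Lipschitz continuous gradient $g(x)=x-p(x)$. Its generalized Hessians at $x$ are the limits of Jacobians $\nabla g(x^k)$ with $x^k\to x$. They form a set $\partial_Bg(x)$ of symmetric matrices with spectrum in $[0,1]$. We study the problem

$$\text{find } \hat V \text{ such that }\quad \operatorname{dist}(\hat V,\partial_Bg(x))\le\varepsilon, \tag{2}$$

with distance measured in the operator norm.

Fukushima and Qi [8] minimize $f$ by an approximate Newton method applied to $F$. They explain how $F(x)$ and $g(x)$ can be approximated, and their superlinear convergence theorem assumes that (2) is solved with increasing accuracy [8, Theorem 3(ii)]. The cost of this assumption is left open. One suggestion in [8] is the matrix $I-(I+\nabla^2f(z))^{-1}$ at an approximate proximal point $z$, but this matrix misses the kinks of $f$. For $f(z)=|z|$ it is $0$, whereas $\nabla^2F(0)=1$. Problem (2) also matters outside Newton's method, since $I-\nabla g(x)$ is the sensitivity of the solution of (1) to all linear perturbations.

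A cutting plane method computes one accurate proximal point with about $n$ oracle calls [2, 19]. Differencing $g$ therefore takes about $n^2$ calls. We show that, at fixed accuracy and up to logarithmic factors, *the whole matrix costs no more than that one proximal point*. Our assumption is that $f$ has a second-order model at $x$, as defined in Section 2. This holds whenever $f$ is partly smooth at $p(x)$ in the sense of Lewis [14]. The algorithm needs bounds on the conditioning of the model and on the scale at which it is accurate. It is told nothing else about the structure, and neither strict complementarity nor differentiability of $g$ is required.

Up to logarithmic factors, the worst-case number of calls for (2) on this class is as follows, for $\varepsilon\le1/400$.

| Algorithms | Upper bound | Lower bound |
|---|---|---|
| Randomized | $n\min\{\varepsilon^{-2},n\}$ (Theorem 1) | $n\min\{\varepsilon^{-2},n\}$ (Theorem 2) |
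| Deterministic | $n^2$ (differences, under strict complementarity) | $n^2$ (Theorem 3) |

Thus randomization saves a factor of nearly $n$. For minimizing Lipschitz convex functions over a box, by contrast, it saves at most a constant factor [1].

The closest earlier work is in $\mathcal{VU}$-theory [13, 18]. Daniilidis, Sagastizábal and Solodov [3] recover the subspace of nonsmoothness from a bundle of subgradients. Hare [10] analyzes approximations of the $\mathcal U$-Hessian of a finite maximum, and Lewis and Wylie [15] form Newton steps from a weighted sum of Hessians at several nearby points. Such a sum may have on the order of $n$ terms, each costing $n$ gradient differences. Known sparsification theorems for sums of positive semidefinite matrices [6] do not reduce this cost, because they keep on the order of $n$ terms. Our main device is to examine most terms in a few directions and a few terms in many directions. It combines randomized low-rank approximation [9], used for trace estimation in a related way in [17], with randomized telescoping sums [20] and iterative preconditioning [16].

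## 2 Preliminaries

Fix $x$, write $p=p(x)$ and $\bar g=g(x)\in\partial f(p)$, and put

$$Y=\partial f(p)-\bar g,\qquad \mathcal V=\operatorname{span}Y,\qquad \mathcal U=\mathcal V^\perp,\qquad \sigma(d)=\max_{y\in Y}\langle y,d\rangle .$$

Since $0\in Y$, we have $\sigma\ge0$. Let $P$ be the orthogonal projector onto $\mathcal U$. For symmetric matrices, $\pm A\preceq B$ means $-B\preceq A\preceq B$. All constants in $O(\cdot)$ are absolute.

For $t>0$, $u\in\mathcal U$ and $v\in\mathcal V$, define the convex function

$$f_t(u,v)=\frac{f(p+tu+t^2v)-f(p)-\langle\bar g,tu+t^2v\rangle}{t^2}.$$

We say that $f$ has a *second-order model at $x$* if, as $t\downarrow0$, the functions $f_t$ converge pointwise to

$$\phi(u,v)=\max_{y\in Y}\Big\{\langle y,v\rangle+\tfrac12\langle H(y)u,u\rangle\Big\}, \tag{3}$$

where $H(y)=PH(y)P$ is a symmetric matrix depending affinely on $y$. Then $\phi$ is convex and the convergence is locally uniform, so that

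$$\omega(t)=\max\{|f_t(u,v)-\phi(u,v)| : \|u\|\le3,\ \|v\|\le3\}$$

tends to zero. A number $\kappa\ge1$ *bounds the model* if, for all $y,y'\in Y$ and $v\in\mathcal V$,

$$\|\bar g\|,\ \|y\|,\ \|H(y)\|\le\kappa,\qquad \|H(y)-H(y')\|\le\kappa\|y-y'\|,\qquad \sigma(v)+\sigma(-v)\ge\|v\|/\kappa .$$

Every model has such a bound. If in addition $\omega(t)\le\kappa t$ for $t\le1/\kappa$, we call $f$ *$\kappa$-regular at $x$*.

Recall that $f$ is partly smooth at $p$ if there is a $C^2$ manifold $\mathcal M$ through $p$, with tangent space $\mathcal U$ there, such that $f|_{\mathcal M}$ is $C^2$ and $\partial f|_{\mathcal M}$ is continuous at $p$.

**Proposition 1** *(i) If $f$ is partly smooth at $p$, then it has a second-order model at $x$.*

*(ii) Suppose that $f(z)=\max_{\zeta\in Z}\psi(z,\zeta)$ for $\|z-p\|\le\rho\le1$, where $Z$ is compact and convex, and $\psi$ is affine in $\zeta$ and $C^3$ in $z$, with second and third derivatives bounded by $M$. Suppose that $\psi(p,\cdot)$ is constant and $\nabla_z\psi(p,\cdot)$ is injective on $Z$. Then $f$ has a second-order model at $x$, and $\omega(t)=O(Mt)$ for $t\le\rho/6$.*

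**Proof.** (i) Parametrize $\mathcal M$ as a graph over $\mathcal U$ by $m(u)=p+u-q(u)+o(\|u\|^2)$, with $q:\mathcal U\to\mathcal V$ quadratic. The function $f(m(u))-f(p)-\langle\bar g,m(u)-p\rangle$ is $C^2$, nonnegative and zero at the origin. Hence it equals $\frac12\langle H_0u,u\rangle+o(\|u\|^2)$ for some $H_0$.

For $z=p+tu+t^2v$ we have $z-m(tu)=t^2(v+q(u)+o(1))$, and

$$\max_{s'\in\partial f(m(tu))}\langle s',z-m(tu)\rangle\le f(z)-f(m(tu))\le\langle s(z),z-m(tu)\rangle .$$

Continuity of $\partial f$ along $\mathcal M$ on the left and its outer semicontinuity on the right give

$$\phi(u,v)=\tfrac12\langle H_0u,u\rangle+\sigma(v+q(u)), \tag{4}$$

which has the form (3).

(ii) The map $\zeta\mapsto y=\nabla_z\psi(p,\zeta)-\bar g$ is an affine bijection from $Z$ onto $Y$. Put $H(y)=P\nabla_z^2\psi(p,\zeta)P$ and apply Taylor's formula uniformly in $\zeta$. □

Part (ii) includes smooth functions, finite maxima of $C^3$ functions with affinely independent active gradients, and $C^3$ functions plus an $\ell_1$ or a group norm. A semialgebraic convex function is partly smooth at $p(x)$ for almost every $x$, by [7] applied to $f+\frac12\|\cdot\|^2$.

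From now on we assume a second-order model and write

$$H=H(0),\qquad J=P(I+H)^{-1}P,\qquad V=I-J. \tag{5}$$

The matrix $H$ is the $\mathcal U$-Hessian of [13], and formulas like (5) are familiar in that theory. We need the following version.

**Proposition 2** *We have $H(y)\succeq0$ for all $y\in Y$, and $V\in\partial_Bg(x)$. If $0$ lies in the relative interior of $Y$ (strict complementarity), then $\nabla g(x)=V$.*

**Proof.** If $y$ is the only maximizer of $\langle\cdot,v\rangle$ on $Y$, then $\phi(u,v)=\sigma(v)+\frac12\langle H(y)u,u\rangle+o(\|u\|^2)$. Since $\phi(\cdot,v)$ is convex and even, $H(y)\succeq0$. The set $Y$ is the closed convex hull of its exposed points, so the first assertion follows.

Assume strict complementarity, and enlarge $\kappa$ so that $\sigma(v)\ge\|v\|/\kappa$ on $\mathcal V$. We can write (3) in the form (4), with $H_0=H$ and $\|q(u)\|\le\kappa\|u\|^2/2$. Let $\|a\|=1/\kappa$. Then $p(x+ta)=p+tu+t^2v$, where $(u,v)$ minimizes $f_t(u,v)+\frac12\|u+tv-a\|^2$.

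For $t\le1$, on the set $\|u\|,\|v\|\le3$, this function differs by at most $\beta=\omega(t)+8t$ from

$$\phi(u,v)+\tfrac12\|u-a\|^2=\text{const}+\tfrac12\langle(I+H)(u-Ja),u-Ja\rangle+\sigma(v+q(u)).$$

Its minimizer over that set therefore satisfies $\|u-Ja\|\le2\sqrt\beta$ and $\|v+q(u)\|\le2\kappa\beta$. If $\beta\le1/(8\kappa^2)$, then $\|u\|\le2$ and $\|v\|\le9/4$, so by convexity this is the global minimizer. Thus

$$\|p(x+ta)-p-tJa\|\le t\,(2\sqrt\beta+3t), \tag{6}$$

and $\nabla g(x)=V$.

In general, let $y$ lie in the relative interior of $Y$. Then $p(x+y)=p$, and the case just treated gives $\nabla g(x+y)=I-P(I+H(y))^{-1}P$. Letting $y\to0$ shows that $V\in\partial_Bg(x)$. □

We also use some standard estimates.

**Proposition 3** *(i) A closed halfspace whose interior does not contain the centroid of a convex body contains at most $2/3$ of its volume.*

*(ii) Let $\Omega$ be a $q\times k$ matrix with independent standard normal entries, and let $\gamma>0$. Each of the following holds with probability at least $1-\exp(-\gamma^2/2)$: for $q\le k$, the least singular value of $\Omega$ is at least $\sqrt k-\sqrt q-\gamma$; for a fixed matrix $A$, $\|A\Omega\|\le\|A\|_F+\|A\|(\sqrt k+\gamma)$.*

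*(iii) For the same $\Omega$ and $C\succeq0$, the number $k^{-1}\operatorname{tr}(\Omega^TC\Omega)$ lies between $\frac12\operatorname{tr}C$ and $2\operatorname{tr}C$ with probability at least $1-2\exp(-k/16)$.*

*(iv) Let $X_j$ be independent symmetric $n\times n$ matrices with mean zero, $\|X_j\|\le R$ and $\|\sum_j\mathbb EX_j^2\|\le R$. For $0<\gamma\le1$, the probability that $\|\sum_jX_j\|\ge\gamma$ is at most $2n\exp(-\gamma^2/(3R))$.*

**Proof.** Part (i) follows from Grünbaum's inequality [2, Section 2.1]. See [4, 9] for (ii), [11, Lemma 1] for (iii), and [22, Theorem 1.4] for (iv). □

## 3 Algorithm

The algorithm receives $\varepsilon\in(0,1]$ and two numbers $K$ and $t>0$ such that

$$K\ge\max\{K_0,\ n+1,\ \kappa,\ 1/\varepsilon\},\qquad \max\{t,\omega(t)\}\le\eta:=K^{-126}. \tag{7}$$

Here $\kappa$ bounds the model and $K_0$ is a sufficiently large absolute constant. If $f$ is $\kappa$-regular, then $t=K^{-127}$ will do. We have not tried to optimize the exponents. Put

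$$h=K^{-31},\qquad \delta=h^2=K\sqrt\eta,\qquad T=\lceil200\,n\log K\rceil\le K^{3/2}.$$

After computing an approximation $\hat p$ to $p$, the algorithm calls the oracle only to form the vectors

$$w(d,b)=s(\hat p+tb+t^2d)-(x-\hat p).$$

The next lemma shows that $d$ selects a point $y\in Y$, while $b$ reveals the product $H(y)b$.

**Lemma 1** *Suppose that $\|\hat p-p\|\le\eta t^2$, $\|d\|\le1$, $\|b\|\le h$ and $\|b-Pb\|\le\delta t$. Then there is $y\in Y$ such that $w=w(d,b)$ satisfies*

$$\|(I-P)w-y\|\le2\delta,\qquad \|Pw-tH(y)b\|\le2\delta t, \tag{8}$$

$$\langle y,d\rangle\ge\sigma(d)-6K\delta. \tag{9}$$

*In particular $\|w\|\le2K$, and for $b=0$,*

$$\|Pw\|\le2\delta t,\qquad \|w-y\|\le4\delta,\qquad \langle w,d\rangle\ge\sigma(d)-7K\delta. \tag{10}$$

**Proof.** The query point is $z=p+tu+t^2v$, where $\|u-Pb\|\le2\eta$ and $\|v-(I-P)d\|\le2\delta$. Let $w^\circ=s(z)-\bar g$, so that $\|w-w^\circ\|\le\eta t^2$. The vector $G^\circ=(Pw^\circ/t,\,(I-P)w^\circ)$ is a subgradient of $f_t$ at $(u,v)$. Put

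$$\ell(y)=\langle y,v\rangle+\tfrac12\langle H(y)u,u\rangle,\qquad G(y)=(H(y)u,\,y).$$

For every increment $\xi$ with $\|\xi\|\le\sqrt\eta$,

$$\phi(u,v)+\langle G^\circ,\xi\rangle-2\eta\le\phi((u,v)+\xi)\le\max_{y\in Y}\{\ell(y)+\langle G(y),\xi\rangle\}+K\eta/2 .$$

Both $\ell$ and $G$ are affine in $y$. The minimax theorem therefore gives $y\in Y$ with

$$[\phi(u,v)-\ell(y)]+\sqrt\eta\,\|G(y)-G^\circ\|\le K\eta .$$

Both terms on the left are nonnegative. Hence $\|G(y)-G^\circ\|\le\delta$, which implies (8).

Since $\phi(u,v)\ge\sigma(v)$ and $\|u\|^2\le2\delta$, we also have $\langle y,v\rangle\ge\sigma(v)-K\delta-K\eta$. Replacing $v$ by $d$ loses at most $4K\delta$, which gives (9). The remaining assertions follow from (8) and (9). □

We next describe the procedure that saves the factor $n$. It estimates a sum of positive semidefinite matrices $C_1,\dots,C_m$ from products of the individual $C_i$ with vectors. Let $c=10^5$.

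**Procedure SUM** (accuracy $\theta$):

(a) Put $k_l=2^l\lceil c\log K\rceil$, and let $L\ge0$ be the first index with $k_L\ge n$. For each $i$ draw an $n\times n$ standard normal matrix, and for $l<L$ let $\Omega_{il}$ consist of its first $k_l$ columns. Define, without yet computing them, the matrices

$$N_{il}=(C_i\Omega_{il})\big(I+\Omega_{il}^TC_i\Omega_{il}\big)^{-1}(C_i\Omega_{il})^T\quad(l<L),\qquad N_{iL}=C_i .$$

(b) Compute every $N_{i0}$. If $L=0$, return their symmetrized sum. Otherwise put $\tau_i=2+2k_0^{-1}\operatorname{tr}(\Omega_{i0}^TC_i\Omega_{i0})$.

(c) For $1\le l\le L$ draw independent variables $\chi_{il}\in\{0,1\}$ with means

$$\pi_{il}=\min\Big\{1,\ \frac{c\,\tau_i\log K}{\theta^2k_l}\Big\}.$$

Computing only the terms with $\chi_{il}=1$, return the symmetric part of

$$\hat C=\sum_{i=1}^m\Big[N_{i0}+\sum_{l=1}^L\frac{\chi_{il}}{\pi_{il}}(N_{il}-N_{i,l-1})\Big]. \tag{11}$$

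A term of level $l$ costs $O(k_l)$ products, and $N_{iL}$ is obtained from products with the coordinate vectors. We can now state the main algorithm.

**Algorithm:**

**Step 1 (Proximal point).** Apply $\lceil20n\log(1/t)\rceil$ steps of the center of gravity method to (1), starting from the ball of radius $2K$ about $x$. Let $\hat p$ be the best point found.

**Step 2 (Subspace).** Set $S_0=0$. For $j=1,\dots,T$, draw a vector $\xi$ of independent random signs and set

$$d=n^{-1/2}(I+K^4S_{j-1})^{-1/2}\xi,\qquad r=w(d,0)-w(-d,0),\qquad S_j=S_{j-1}+rr^T .$$

Let $\hat P$ be the spectral projector of $S_T$ for the eigenvalues below $K^{-4}/2$.

**Step 3 (Bundle).** Let $D_0$ be the ball of radius $1/2$ about the origin. For $j=1,\dots,T$, as long as $D_{j-1}$ has positive volume, let $d_j$ be its centroid plus a uniform random vector from $[-K^{-6},K^{-6}]^n$, and set

$$w_j=w(d_j,0),\qquad D_j=\{d\in D_{j-1}:\langle w_j,d\rangle\le-K^{-4}\}.$$

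After renumbering, write the least-norm point of $\operatorname{conv}\{w_j\}$ as a convex combination $\bar w=\sum_{i=1}^m\mu_iw_i$ with $m\le n+1$.

**Step 4 (Curvature).** Let $y_i$ be a point given by Lemma 1 for $w_i$, and let $B_i=\mu_iH(y_i)$. These matrices are unknown. For a unit vector $a$, use

$$\frac{\mu_i}{th}\,\hat P\,w(d_i,h\hat Pa) \tag{12}$$

in place of $B_ia$, and treat other vectors by scaling. Put $\alpha_j=2^{-j}K$, let $j^*$ be the first index with $\alpha_j\le1/K$, and set $M_0=2KI$. For $j=0,\dots,j^*$, apply SUM to the matrices $C_i=M_j^{-1/2}B_iM_j^{-1/2}$, with $\theta=1/12$ if $j<j^*$ and $\theta=\varepsilon/48$ if $j=j^*$. From its output $\hat C$ form

$$\hat H_j=M_j^{1/2}\hat CM_j^{1/2},\qquad M_{j+1}=2(\hat H_j+\alpha_jI).$$

**Step 5 (Output).** With $\hat H=\hat H_{j^*}$, return $\hat V=I-\hat P(I+\hat P\hat H\hat P)^{-1}\hat P$. □

If an operation is undefined, or SUM would exceed the number of products stated in Proposition 4 below, the algorithm stops with an arbitrary output. These events are included in the failure probability.

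## 4 Accuracy and Complexity

We first analyze Steps 1 to 3.

**Lemma 2** *Step 1 gives $\|\hat p-p\|\le\eta t^2$. With probability at least $1-1/K$, Step 2 gives*

$$\|\hat P-P\|\le K^8\delta t. \tag{13}$$

**Proof.** Let $\Phi$ be the minimand in (1). By (3) and (7), $\Phi(p+a)-\Phi(p)\le3K\|a\|$ when $\|a\|=t^2$, and by convexity also when $\|a\|\le t^2$. By Proposition 3(i), the final localization set of Step 1 has less volume than the ball of radius $t^7$ about $p$. Some point of this ball has therefore been cut off, unless $p$ itself was found. Hence $\Phi(\hat p)-\Phi(p)\le3Kt^7\le t^6/2$, and strong convexity gives $\|\hat p-p\|\le t^3\le\eta t^2$.

In Step 2, Lemma 1 gives

$$\|r\|\le4K,\qquad \|Pr\|\le4\delta t,\qquad \langle r,d\rangle\ge\|(I-P)d\|/K-14K\delta .$$

Write $A_j=I+K^4S_j$. Call iteration $j$ *unfinished* if $\langle A_{j-1}v,v\rangle<2$ for some unit vector $v\in\mathcal V$. In that case $\|A_{j-1}^{-1/2}v\|^2\ge1/2$. By the Paley-Zygmund inequality, $\langle d,v\rangle^2\ge1/(8n)$ with conditional probability at least $3/16$, and then $\langle r,d\rangle\ge K^{-2}$. Since $\langle A_{j-1}d,d\rangle=1$, the Cauchy-Schwarz inequality gives $\langle A_{j-1}^{-1}r,r\rangle\ge K^{-4}$, that is, $\det A_j\ge2\det A_{j-1}$.

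On the other hand, $\det A_T\le(1+16K^6T)^n\le K^{8n}$, so the determinant doubles at most $12n\log K\le0.06T$ times. By comparison with a binomial variable and Hoeffding's inequality, all $T$ iterations are unfinished with probability at most $\exp(-0.03T)\le1/K$.

Outside this event, the matrix $S'=(I-P)S_T(I-P)$ is at least $K^{-4}I$ on $\mathcal V$ and vanishes on $\mathcal U$. Moreover $\|S_T-S'\|\le32TK\delta t\le K^3\delta t$. Thus $\hat P$ and $P$ have the same rank, and the $\sin\Theta$ theorem [5] gives $\|\hat P-P\|\le2K^4\|S_T-S'\|$. This proves (13). □

The random perturbation in Step 3 ensures that all later queries with the same $d_i$ select nearly the same point of $Y$. A similar use of averaged second differences appears in [12].

**Lemma 3** *Suppose that (13) holds. The matrices $B_i$ are positive semidefinite, and their sum $B$ satisfies $\|B\|\le K$ and $\|B-H\|\le9K^{-3}$. With probability at least $1-1/K$, the vector (12) lies within $K^{-17}$ of $B_ia$ for all $i$ and all unit vectors $a$.*

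**Proof.** By (10), the inner product of $w_j$ with the centroid of $D_{j-1}$ is at least $-7K\delta-2K^{-5}\sqrt n>-K^{-4}$. Hence the last set $D_j$ has volume at most $(2/3)^T\operatorname{vol}D_0$.

Suppose that $\|\bar w\|\ge8K^{-4}$. Since $\langle w_j,\bar w\rangle\ge\|\bar w\|^2$ for all $j$, every $D_j$ contains the ball of radius $K^{-5}/2$ about $-\bar w/(4\|\bar w\|)$. This ball has volume $K^{-5n}\operatorname{vol}D_0$, a contradiction. Thus $\bar y=\sum_i\mu_iy_i$ has norm at most $9K^{-4}$. Since $B=H(\bar y)$, the first assertions follow from Proposition 2 and the bounds on the model.

For a coordinate vector $e_l$, let

$$\Delta_{jl}=\sigma(d_j+he_l)+\sigma(d_j-he_l)-2\sigma(d_j)\ge0 .$$

For a $K$-Lipschitz function of one variable, the integral of such a second difference over any interval is at most $2Kh^2$. Hence $\mathbb E\Delta_{jl}\le K^7h^2$. There are at most $K^3$ pairs $(j,l)$, so by Markov's inequality all $\Delta_{jl}$ are at most $K^{11}h^2$ with probability at least $1-1/K$.

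On this event, let $y\in Y$ satisfy (9) with $d=d_i$, as $y_i$ does. Then $h|\langle y-y_i,e_l\rangle|\le\Delta_{il}+12Kh^2$ for each $l$, and so $\|y-y_i\|\le K^{12}h$.

By (13), Lemma 1 applies to $w=w(d_i,h\hat Pa)$. With the point $y$ that it provides,

$$\begin{aligned}\Big\|\frac{\hat Pw}{th}-H(y_i)a\Big\|&\le\frac{\|(\hat P-P)w\|}{th}+\Big\|\frac{Pw}{th}-H(y)\hat Pa\Big\|+\|H(y)(\hat P-P)\|+\|H(y)-H(y_i)\|\\&\le2K^9h+2h+K^9\delta t+K^{13}h\ \le\ K^{-17}.\end{aligned}$$

Multiplying by $\mu_i\le1$ completes the proof. □

We turn to SUM. A term of level $l$ costs about $k_l$ products, but its norm is only about $\tau_i/k_l$. Sampling in proportion to this norm makes the cost of a whole level depend only on the total trace.

**Proposition 4** *Let $C_i\succeq0$, $\sum_{i=1}^mC_i\preceq I$, $m\le n+1$ and $K^{-2}\le\theta\le1$. Suppose that each product $C_ia$ is obtained with error at most $K^{-15}\|a\|$. With probability at least $1-K^{-2}$, SUM uses $O(n\theta^{-2}\log^2K)$ products and returns a matrix within $\theta$ of $\sum_iC_i$.*

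**Proof.** The case $L=0$ is immediate, so let $L\ge1$. In this proof $N_{il}$ denotes the matrix formed with exact products. For $l<L$,

$$\langle(C_i-N_{il})z,z\rangle=\min_a\big\{\|C_i^{1/2}(z-\Omega_{il}a)\|^2+\|a\|^2\big\}. \tag{14}$$

Adding columns can only decrease this minimum. Hence

$$0\preceq N_{i0}\preceq N_{i1}\preceq\dots\preceq N_{iL}=C_i. \tag{15}$$

Fix $i$ and $l<L$, and drop these indices. In an eigenbasis of $C$, let block 1 correspond to the $\lfloor k/4\rfloor$ largest eigenvalues and block 2 to the others. Denote the second diagonal block of $C$ by $C'$, so that $\|C'\|\le4\operatorname{tr}C/k$. By Proposition 3(ii), except with probability $2\exp(-k/32)$, the least singular value of $\Omega_1$ is at least $\sqrt k/4$ and $\|C'^{1/2}\Omega_2\|\le5\sqrt{\operatorname{tr}C}$.

For a unit vector $z$, use in (14) the least-norm solution of $\Omega_1a=z_1$. Then $\|a\|\le4/\sqrt k$ and $\|C^{1/2}(z-\Omega a)\|\le22\sqrt{\operatorname{tr}C/k}$. Therefore

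$$\|C_i-N_{il}\|\le500(\operatorname{tr}C_i+1)/k_l. \tag{16}$$

By a union bound and Proposition 3(ii) and (iii), the following hold together with probability at least $1-K^{-3}$: all the inequalities (16), all the bounds $\|\Omega_{il}\|_F\le K^2$, and

$$\operatorname{tr}C_i+1\le\tau_i\le4\operatorname{tr}C_i+3\qquad(i=1,\dots,m).$$

Here we have allowed an error of 1 in $\tau_i$ for the inexact products. In particular $\sum_i\tau_i\le10n$. We condition on an outcome of (a) and (b) with these properties.

By (15), the matrices $E_{il}=N_{il}-N_{i,l-1}$ are positive semidefinite with sum at most $I$. By (15) and (16), $\|E_{il}\|\le1000\tau_i/k_l$. With exact $N_{il}$, the error of (11) is the sum of the independent matrices $X_{il}=(\chi_{il}/\pi_{il}-1)E_{il}$, which have mean zero and vanish when $\pi_{il}=1$. With $R=1000\theta^2/(c\log K)$ we have

$$\|X_{il}\|\le R,\qquad \sum_{i,l}\mathbb EX_{il}^2\preceq R\sum_{i,l}E_{il}\preceq RI .$$

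Proposition 3(iv) shows that the error exceeds $\theta/2$ with probability at most $2nK^{-8}$.

Now consider the inexact products. We have $\|C_i\Omega_{il}\|\le K^2$, and this matrix is obtained with error at most $K^{-13}$. The matrix $I+\Omega_{il}^TC_i\Omega_{il}\succeq I$ is obtained with error at most $K^{-11}$. So each $N_{il}$, including $N_{iL}$, is obtained with error $O(K^{-7})$. Since $1/\pi_{il}\le2n$, the absolute values of the coefficients in (11) sum to at most $K^3$. The additional error is $O(K^{-4})$, which is less than $\theta/2$.

Finally, part (b) costs $mk_0$ products, and part (c) costs $O(\sum_{i,l}\chi_{il}k_l)$. The last sum has independent terms of size at most $2n$, and its mean is at most

$$\sum_{l=1}^L\sum_{i=1}^m\frac{c\,\tau_i\log K}{\theta^2}\le\frac{10cnL\log K}{\theta^2}.$$

By Chernoff's inequality it exceeds six times this bound with probability less than $K^{-3}$. Since $L=O(\log K)$, the proof is complete. □

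**Theorem 1** *Suppose that $f$ has a second-order model at $x$ and that $K$ and $t$ satisfy (7). Let $V\in\partial_Bg(x)$ be given by (5). The algorithm makes*

$$O\big(n\log(1/t)+n\log^3K+n\varepsilon^{-2}\log^2K\big) \tag{17}$$

*oracle calls, and with probability at least $1-3/K$ its output satisfies*

$$\pm(\hat V-V)\preceq\varepsilon\,(V+K^{-1}I). \tag{18}$$

*In particular $\|\hat V-V\|\le2\varepsilon$. A variant attains (18), with the same probability, in $O(n\log(1/t)+n^2)$ calls. If $f$ is $\kappa$-regular at $x$, one can take $\log(1/t)=O(\log K)$.*

**Proof.** Assume that the conclusions of Lemmas 2 and 3 hold. We claim that, as long as the calls to SUM succeed,

$$B+\alpha_jI\preceq M_j\preceq6(B+\alpha_jI). \tag{19}$$

This is clear for $j=0$. If it holds for some $j\le j^*$, then $\sum_iC_i\preceq I$ and $\|M_j^{-1}\|\le2K$. By Lemma 3, the products $C_ia$ are then obtained with error at most $2K^{-16}\|a\|$, at the price of one oracle call each. Proposition 4 gives

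$$\pm(\hat H_j-B)\preceq\theta M_j\preceq6\theta(B+\alpha_jI).$$

For $\theta=1/12$ this yields $B+\alpha_jI\preceq M_{j+1}\preceq3(B+\alpha_jI)$, which implies (19) for $j+1$. There are $O(\log K)$ calls to SUM, so all succeed with probability at least $1-1/K$. Adding the costs of the steps gives (17).

The last call gives $\pm(\hat H-B)\preceq\frac\varepsilon8(B+K^{-1}I)$. Since $\|B-H\|\le9K^{-3}$ and $\varepsilon\ge1/K$,

$$\pm(\hat H-H)\preceq\tfrac\varepsilon4(H+K^{-1}I). \tag{20}$$

Let $V'=I-P(I+P\hat HP)^{-1}P$. This matrix agrees with $V$ on $\mathcal V$. Inversion reverses the order of positive definite matrices. So, on $\mathcal U$, (20) places $V'-V$ between the two matrices

$$(I+H)^{-1}-\big(I+H\pm\tfrac\varepsilon4(H+K^{-1}I)\big)^{-1}.$$

These are functions of $H$. At an eigenvalue $\gamma\ge0$ of $H$, their absolute values are at most

$$\frac\varepsilon3\,\frac{\gamma+K^{-1}}{(1+\gamma)^2}\le\frac\varepsilon3\Big(\frac\gamma{1+\gamma}+K^{-1}\Big).$$

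Thus $\pm(V'-V)\preceq\frac\varepsilon3(V+K^{-1}I)$. Also $I+P\hat HP\succeq I/2$ and $\|\hat H\|\le2K$, so that $\|\hat V-V'\|=O(K\|\hat P-P\|)\le\varepsilon/(2K)$. This proves (18).

For the variant, replace Step 4 by evaluating (12) for every $i$ and every coordinate vector, and let $\hat H$ be the symmetrized sum of the resulting matrices. This takes $mn$ calls and gives $\|\hat H-B\|\le m\sqrt nK^{-17}$, so (20) holds again. □

Estimate (18) is a relative bound, as a Newton method requires. For every $\alpha\ge1/K$, the matrix $\hat V+\alpha I$ lies between $(1-\varepsilon)(V+\alpha I)$ and $(1+\varepsilon)(V+\alpha I)$. Suppose that the hypotheses of Theorem 1 hold at each iterate of the method of [8], with accuracies tending to zero and summable values of $1/K$. By the Borel-Cantelli lemma, the positive semidefinite parts of the outputs then satisfy condition (ii) of [8, Theorem 3] almost surely.

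## 5 Lower Bounds

Both lower bounds use maxima of quadratics. Let $1\le m\le n/2$ and $\nu=n-m+1$. Identify $\Re^n$ isometrically with $\Re^\nu\times\{v\in\Re^m:\sum_iv_i=0\}$, and consider

$$f(u,v)=\max_{1\le i\le m}\Big\{v_i+\tfrac12\langle A_iu,u\rangle\Big\},\qquad \tfrac12I\preceq A_i\preceq nI. \tag{21}$$

The oracle returns the value and the gradient of the active piece of smallest index, which we call the *reported* piece.

Take $x=0$. Then $p=0$ and $f_t=f$ for all $t$, so $\omega\equiv0$. The set $Y$ is a regular simplex centered at the origin, and $H(y)=\sum_i(y_i+1/m)A_i$. It follows that $f$ is $n^2$-regular at $0$, and that on $\mathcal U=\Re^\nu$,

$$H=\frac1m\sum_{i=1}^mA_i,\qquad J=(I+H)^{-1}.$$

The active gradients are affinely independent and all multipliers equal $1/m$. The implicit function theorem, applied to the optimality conditions of (1), shows that $g$ is $C^1$ near $0$. Hence $\partial_Bg(0)=\{V\}$, with $V$ positive definite. These examples therefore satisfy the semismoothness and regularity assumptions of [8], and their proximal point is known in advance.

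The first proof uses conditioning of Gaussian matrices on adaptive queries, a technique familiar from lower bounds for matrix-vector products [21].

**Theorem 2** *There is an absolute constant $c_1>0$ such that the following holds for all sufficiently large $n$ and all $0<\varepsilon\le1/400$. Suppose that a randomized algorithm makes at most $Q$ oracle calls and, for every function (21), solves (2) at $x=0$ with probability at least $1/2$. Then*

$$Q\ge c_1\,n\min\{\varepsilon^{-2},n\}.$$

**Proof.** Let $m=\min\{\lfloor n/2\rfloor,\lfloor(400\varepsilon)^{-2}\rfloor\}$. We show that $Q>m\nu/8$. Suppose the contrary.

The symmetric $\nu\times\nu$ matrices with the Frobenius norm form a Euclidean space of dimension $D=\nu(\nu+1)/2$. Let $G_1,\dots,G_m$ be independent standard Gaussian vectors in this space, with average $\bar G$, and put $A_i=I+G_i/(4\sqrt\nu)$. The expected largest eigenvalue of $G_i$ is at most $\sqrt{2\nu}$ [4]. By Gaussian concentration, with probability at least $1-2m\exp(-\nu/6)$,

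$$\tfrac12I\preceq A_i\preceq\tfrac32I\qquad\text{for all }i. \tag{22}$$

We run the algorithm on the formula in (21), for at most $Q$ calls, whether or not (22) holds.

Suppose that (22) holds and that the output is correct. Let $\hat J$ be the symmetrized $\mathcal U$-block of $I-\hat V$. Then $J\succeq\frac25I$ and $\|\hat J-J\|\le\varepsilon$, so $\|\hat J^{-1}-J^{-1}\|\le25\varepsilon/2$. The estimate $\hat G=4\sqrt\nu(\hat J^{-1}-2I)$ therefore satisfies

$$\|\hat G-\bar G\|_F^2\le(50\nu\varepsilon)^2\le\frac{D}{24m}. \tag{23}$$

We show that (23) is unlikely for any estimate. Fix the random choices of the algorithm. At a query $(u,v)$, reveal first $\langle G_ju,u\rangle$ for every $j$, which determines the reported index $i$, and then $G_iu$. This determines the oracle's answer and consists of $m+\nu\le2\nu$ scalar measurements. Each is a linear functional of a single $G_j$, chosen on the basis of earlier measurements.

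By induction on the measurements, the $G_j$ are conditionally independent Gaussian vectors whose covariances $\Pi_j$ are orthogonal projectors, and

$$\sum_j(D-\operatorname{rank}\Pi_j)\le2\nu Q\le mD/2 .$$

The conditional covariance $m^{-2}\sum_j\Pi_j$ of $\bar G$ thus has norm at most $1/m$ and trace at least $D/(2m)$. At least $k=\lceil D/3\rceil$ of its eigenvalues are therefore at least $1/(4m)$.

Among balls of a given radius, a Gaussian measure gives most mass to the one centered at its mean. So the conditional probability of (23) is at most the probability that a chi-squared variable with $k$ degrees of freedom is at most $k/2$. By Proposition 3(iii), this is at most $2\exp(-k/16)$.

On the other hand, the assumption on the algorithm makes (23) hold with probability at least $\frac12(1-2m\exp(-\nu/6))$. For large $n$ this is a contradiction. □

The last theorem shows that Theorem 1 cannot be derandomized.

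**Theorem 3** *There is an absolute constant $c_2>0$ such that, for all sufficiently large $n$, a deterministic algorithm that solves (2) at $x=0$ with $\varepsilon=1/10$ for every function (21) makes at least $c_2n^2/\log n$ oracle calls on one of them.*

**Proof.** Let $m=\lfloor n/(64\log n)\rfloor$, and run the algorithm with $A_1=\dots=A_m=I$. Suppose that it stops after queries $(u^j,v^j)$, $j=1,\dots,Q$, with $Q\le m\nu/2\le n^2/4$.

Some piece $i$ is reported at most $\nu/2$ times. Let $W\subset\Re^\nu$ be the orthogonal complement of the corresponding vectors $u^j$, and let $\Pi$ be the projector onto $W$. Then $\dim W\ge n/4$. For a uniform random unit vector $a\in W$, the standard bound on spherical caps shows that each inequality

$$\langle a,u^j\rangle^2\le\frac{16\log n}{n}\,\|\Pi u^j\|^2 \tag{24}$$

fails with probability at most $2\exp(-8\dim W\log n/n)\le2/n^2$. Hence some unit vector $a\in W$ satisfies (24) for all $j$.

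Replace $A_i$ by

$$A_i'=I-\tfrac12\Pi+2m\,aa^T ,$$

which is allowed in (21). At a query where piece $i$ was reported, $u^j\perp W$, so its value and gradient are unchanged. At every other query, (24) shows that its value has not increased, so the same piece is reported as before. The algorithm therefore receives the same answers and returns the same matrix.

For the first function, $Ja=a/2$. For the second, $Ha=(3-\frac1{2m})a$, so $a$ is an eigenvector of $J$ with eigenvalue at most $2/7$. The two Hessians differ by at least $3/14>2\varepsilon$, and the output cannot be correct for both. Thus $Q>m\nu/2$. □

Theorem 3 is sharp up to logarithmic factors for $\kappa$-regular functions with $\sigma(v)\ge\|v\|/\kappa$ on $\mathcal V$. With $\kappa=n^2$, this class contains the functions (21). Indeed, by (6), differences of $n+1$ proximal points determine $J$ within $\varepsilon$, and computing these points as in Step 1 takes $O(n^2\log K)$ calls.

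## 6 Conclusion

For convex functions with a second-order model, we have determined, up to logarithmic factors, how many oracle calls are needed for the approximate generalized Hessian used in the Newton method of [8]. At fixed accuracy, a randomized algorithm needs about as many calls as a cutting plane method spends on one proximal point. The count rises to about $n^2$ at accuracy $n^{-1/2}$, and for deterministic algorithms it is nearly quadratic already at accuracy $1/10$.

Only oracle calls have been counted, and the constants and the use of centroids were chosen for ease of proof. The lower bounds apply to every class that contains the functions (21). The upper bound does use the model (3). Whether a nearly linear number of calls suffices for an arbitrary convex function, given a ball on which $g$ is nearly affine, remains open.
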